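# GRADIENT SYSTEMS WITH SCALE-INVARIANT MEMORY: AN EXACT CONVERGENCE CRITERION FOR CONVEX POTENTIALS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a probability measure on $[0,1]$. Let $\Phi$ be a convex function on a Hilbert space, with Lipschitz gradient and at least one minimum point. We study the averaged gradient system

$$(S_\mu)\qquad \dot x(t)+\int_{[0,1]}\nabla\Phi(x(ut))\,d\mu(u)=0,\qquad t\ge0 .$$

We determine all the measures $\mu$ for which every trajectory converges weakly, whatever the space and the potential. The criterion is an inequality for the Mellin transform of $\mu$, and it decides the critical cases as well. When it holds, the best value of $\Phi$ reached before time $t$ is within $O(1/t)$ of the minimum. When it fails, every infinite-dimensional space carries such a potential with an unbounded trajectory. If $\mu$ has a density which is log-convex in the variable $\ln u$, and possibly an atom at $1$, the criterion reduces to $\int u^{-1}(1+\ln u)\,d\mu(u)\ge0$.

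*2020 Mathematics Subject Classification.* 34K25, 34G20, 45M05, 90C25, 93D10.

*Key words and phrases.* Averaged gradient system, memory effect, proportional delay, Mellin transform, Lévy exponent.

## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We call $\Phi:H\to\mathbb R$ *admissible* if it is convex and of class $\mathcal C^1$, if $\nabla\Phi$ is Lipschitz continuous, and if $\operatorname{argmin}\Phi\neq\emptyset$. The steepest descent trajectories of such a potential converge weakly [4]. Continuing his work with Engler and Gadat [6], Cabot [5] asked whether this remains true when the gradient is replaced by an average of its past values:

$$(S)\qquad \dot x(t)+\frac1{k(t)}\int_{t_0}^t h(s)\nabla\Phi(x(s))\,ds=0 .$$

His thesis was that convergence occurs when enough weight is put on the recent past. Under additional hypotheses he proved non-convergence when $\int^{\infty}dt/k(t)=+\infty$, and he raised the question of the converse.

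Because its kernel is a product, $(S)$ reduces to a second order differential equation. Averages with power weights lead to the equation associated with Nesterov's method [18],

$$\ddot y(s)+\frac{\mathsf r}{s}\,\dot y(s)+\nabla\Phi(y(s))=0. \tag{1}$$

This one-parameter family is now understood. Convergence for $\mathsf r>3$ was proved in [1, 13]. The critical value $\mathsf r=3$ was settled by Jang and Ryu [8]; see also Boţ, Fadili and Nguyen [3]. Morteza [14, 15] gave counterexamples in the plane for $0<\mathsf r<3$. For more general kernels, Kim and Yang [11] obtained sufficient conditions for rates of decay.

The purpose of this paper is to decide the convergence problem for every averaging process which has no preferred unit of time, that is, for the system $(S_\mu)$ with an arbitrary Borel probability measure $\mu$. Besides steepest descent and equation (1), this includes fractional means, sliding windows and proportional delays. In general the system has no reduction to an ordinary differential equation.

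Set $w=\int u^{-1}d\mu(u)\in[1,+\infty]$. If $w<+\infty$, let $\nu$ be the image of the probability measure $d\mu(u)/(wu)$ under $u\mapsto-\ln u$, and put

$$\hat\nu(\omega)=\int e^{-i\omega r}d\nu(r)=\frac1w\int u^{i\omega-1}d\mu(u),\qquad m=\int r\,d\nu(r). \tag{2}$$

The number $w$ is the total displacement produced by a unit impulse of the gradient. Thus $w<+\infty$ is the counterpart of Cabot's condition $\int^\infty dt/k(t)<+\infty$. The number $m$ is the mean logarithmic delay of that displacement.

Let $\mathcal M$ be the set of functions

$$M(\omega)=1+ib\omega+c\,\omega^2+\int\big(1-e^{-i\omega r}-i\omega r\big)\,d\Pi(r), \tag{3}$$

where $b,c\ge0$, $\Pi$ is a positive measure on $\mathbb R\setminus\{0\}$, and

$$b+c+\int(e^r-1-r)\,d\Pi(r)\le1. \tag{4}$$

Our criterion is the frequency condition

$$(F)\qquad w<+\infty,\ \text{ and some } M\in\mathcal M\text{ satisfies }\ \operatorname{Im}\big(M(\omega)\hat\nu(\omega)\big)\ge0\ \text{ for all }\omega>0 .$$

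We prove in Theorem 5.2 that $(F)$ is equivalent to the weak convergence of all trajectories, for all Hilbert spaces and all admissible potentials. It is also equivalent to their mere boundedness. When $w<+\infty$, it is further equivalent to the rate $O(1/t)$ for the best value of $\Phi$.

Condition $(F)$ always implies $m\le1$. For log-convex memories it is equivalent to $m\le1$ (Theorem 5.3), and the threshold $\mathsf r=3$ in (1) is the case $m=1$. In general, however, the age of the memory does not decide the question: $(F)$ fails for every uniform sliding window, however short.

The functions (3) are Lévy exponents. They act as the multipliers of O'Shea [16] and Zames and Falb [20] do in control theory, $1+ib\omega$ being Popov's multiplier. Exponentially weighted multipliers were used for optimization algorithms in [12, 7].

The closest precedent for the necessity part is due to Kharitenko and Scherer [10]. For time-invariant systems in discrete time with finite-dimensional state, they show by duality that a strict multiplier inequality characterizes finite gain uniformly in the dimension. We borrow this use of duality, together with the idea of producing potentials by interpolation [19]. The present system is not autonomous, its memory is arbitrary, and the inequality in $(F)$ may be an identity. Moreover, the failure of $(F)$ has to be witnessed by a single unforced trajectory.

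## 2. The model case of power weights

Take $d\mu=(a+1)u^a\,du$ with $a>-1$. Then $(S_\mu)$ is the system $(S)$ with $t_0=0$, $h(t)=t^a$ and $k(t)=\int_0^th$. Its solutions satisfy

$$t\ddot x+(a+1)\dot x+(a+1)\nabla\Phi(x)=0 .$$

The substitution $t=s^2/(4a+4)$ gives (1) with $\mathsf r=2a+1$. We have $w<+\infty$ exactly when $a>0$, and then

$$w=\frac{a+1}a,\qquad \hat\nu(\omega)=\frac a{a+i\omega},\qquad m=\frac1a .$$

For $z\in\operatorname{argmin}\Phi$, we use throughout the notation

$$D_z(y)=\langle\nabla\Phi(y),y-z\rangle-(\Phi(y)-\min\Phi)\ \ge0. \tag{5}$$

For $a>0$ the curve $Z=x+t\dot x/a$ satisfies $\dot Z=-w\nabla\Phi(x)$. This yields the energy identity of [18]:

$$\frac d{dt}\Big[\frac ta(\Phi(x)-\min\Phi)+\frac{|Z-z|^2}{2w}\Big]=-D_z(x)-\Big(1-\frac1a\Big)(\Phi(x)-\min\Phi).$$

In the time $\ln t$, the operator $x\mapsto Z$ has symbol $1+i\omega/a$. This symbol belongs to $\mathcal M$ exactly when $a\ge1$, and then the identity shows that $D_z(x(\cdot))$ is integrable. We shall recover this integrability for every $\mu$ satisfying $(F)$.

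## 3. Global existence and the frequency condition

From now on $\Phi$ is admissible and $L>0$ is a Lipschitz constant of $\nabla\Phi$. Fourier transforms are normalized as in (2).

**Proposition 3.1.** *For every $x_0\in H$, the system $(S_\mu)$ has a unique solution $x\in\mathcal C^1([0,+\infty),H)$ with $x(0)=x_0$. If $w<+\infty$, then*

$$x(t)=x_0-w\int_0^t\nu\big([0,\ln(t/s)]\big)\,\nabla\Phi(x(s))\,ds. \tag{6}$$

*Proof.* The map $x\mapsto x_0-\int_0^{\,\cdot}\int\nabla\Phi(x(us))\,d\mu(u)\,ds$ is a contraction of each space $\mathcal C([0,t_1],H)$ for the norm $\sup_te^{-2Lt}|x(t)|$. Formula (6) follows from Fubini's theorem. □

The separation argument of section 5 will produce multipliers which are not known in advance to lie in $\mathcal M$. To describe them, set

$$\rho(r)=\min(1,r^2)\max(1,e^r).$$

Let $a_0,b_0,c\ge0$, and let $\Pi$ be a positive measure on $\mathbb R\setminus\{0\}$ with $\int\rho\,d\Pi<+\infty$. For $f$ bounded together with two derivatives, put

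$$\mathcal Lf=a_0(f+f')-b_0f'-c(f'+f'')+\int\big[f-f(\cdot-r)-(e^r-1)f'\big]\,d\Pi(r). \tag{7}$$

The integrand is bounded by $C\|f\|_{\mathcal C^2}\,\rho(r)$. Define the symbol $N$ by $\mathcal Le^{i\omega\cdot}=N(\omega)e^{i\omega\cdot}$. It is continuous, and $N(\omega)=O(1+\omega^2)$.

**Lemma 3.1.** *Assume that $w<+\infty$, that $a_0,b_0,c,\Pi$ are not all zero, and that $\operatorname{Im}(N\hat\nu)\ge0$ on $(0,+\infty)$. Then $a_0>0$, $N/a_0\in\mathcal M$ and $m\le1$.*

*Proof.* Let $\Lambda(f)=\int\mathcal Lf(-v)\,d\nu(v)$. By hypothesis, $\Lambda(\sin\omega\,\cdot)\ge0$ for $\omega>0$. For $0<\lambda\le1$ consider

$$f_\lambda(y)=\frac{\arctan\lambda y}{\lambda}=\lim_{\delta\downarrow0}\frac1\lambda\int_\delta^\infty e^{-\omega/\lambda}\,\frac{\sin\omega y}{\omega}\,d\omega .$$

The convergence is pointwise and bounded, because the partial integrals of $\sin v/v$ are bounded and $e^{-\omega/\lambda}$ is monotone. The first two derivatives also converge pointwise and boundedly. Hence $\Lambda(f_\lambda)\ge0$.

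Now let $\lambda\downarrow0$. We have $0<f_\lambda'\le1$, $f'_\lambda\to1$, $|f_\lambda''|\le\lambda$ and $\int f_\lambda(-v)\,d\nu(v)\downarrow-m$. The integrand in (7) tends to $-(e^r-1-r)$. It is bounded from above by $C\rho(r)$, uniformly in $\lambda$. This follows from Taylor's formula for $|r|\le1$, from $0<f_\lambda'\le1$ for $r>1$, and from the monotonicity of $f_\lambda$ for $r<-1$. Fatou's lemma gives

$$a_0m+b_0+c+\int(e^r-1-r)\,d\Pi\le a_0,$$

where $a_0m=0$ if $a_0=0$. Therefore $a_0>0$ and $m\le1$. After normalizing $a_0=1$, the symbol $N$ takes the form (3) with

$$b=1-b_0-c-\int(e^r-1-r)\,d\Pi\ \ge m\ge0,$$

and (4) holds because $b_0\ge0$. □

**Corollary 3.1.** *If $(F)$ holds, then $m\le1$, and $\hat\nu(\omega)\notin-i\,(0,+\infty)$ for every $\omega>0$.*

*Proof.* Since $\rho(r)\le C(e^r-1-r)$, every $M\in\mathcal M$ is the symbol of an operator (7) with $a_0=1$. So Lemma 3.1 applies. The second assertion follows from $\operatorname{Re}M\ge1$. □

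## 4. Energy estimates

We first replace $M$ by a bounded multiplier, at the cost of a small perturbation of the system.

**Lemma 4.1.** *Assume $(F)$ and let $\varepsilon>0$. There is a positive measure $\theta$ on $\mathbb R$, of mass $q<1$, such that $\int e^r d\theta\le1$, $\int|r|\,d\theta<+\infty$, and*

$$\operatorname{Re}\Big[(1-\hat\theta(\omega))\Big(\frac{w\hat\nu(\omega)}{i\omega}+\varepsilon\Big)\Big]\ge0\qquad\text{for all }\omega\ne0. \tag{8}$$

*Proof.* We use the Lévy–Khintchine theorem and the associated moment formulas [17, Theorem 8.1, Example 25.12, Theorem 25.17]. They provide a continuous convolution semigroup of probability measures $P_t$ with $\hat P_t=e^{-t(M-1)}$, with mean $bt$, and with

$$\int e^r dP_t=\exp\Big(t\Big[b+c+\int(e^r-1-r)\,d\Pi\Big]\Big)\le e^t .$$

In particular $\int|r|\,dP_t=2\int r_+\,dP_t-bt\le2e^t$. For $\delta>0$ set

$$\theta=\frac1\delta\int_0^\infty e^{-t-t/\delta}P_t\,dt .$$

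Then $q=1/(1+\delta)$, both moment conditions hold, and $\hat\theta=1/(1+\delta M)$. Thus $1-\hat\theta$ is a positive multiple of $M+\delta|M|^2$.

Write $G=w\hat\nu/(i\omega)$. By $(F)$ and conjugate symmetry, $\operatorname{Re}(MG)\ge0$ for $\omega\neq0$. Hence

$$\operatorname{Re}\big[(M+\delta|M|^2)(G+\varepsilon)\big]\ge\varepsilon+\delta|M|^2(\operatorname{Re}G+\varepsilon).$$

We have $|\operatorname{Re}G|\le w\min(m,1/|\omega|)$, and $m\le1$. So the right-hand side is positive for $|\omega|\ge w/\varepsilon$. On the remaining interval $M$ is bounded, and it suffices to take $\delta$ small. □

The measure $\theta$ may charge both half-lines, so convolution with $\theta$ involves the future of the trajectory. In the next proof we stop at a finite time and replace that future by two different linear continuations, one for the position and one for the gradient.

**Proposition 4.1.** *Assume $(F)$. For every solution $x$ of $(S_\mu)$, every $z\in\operatorname{argmin}\Phi$ and every $t>0$,*

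$$t\min_{0\le s\le t}\big(\Phi(x(s))-\min\Phi\big)+\int_0^tD_z(x(s))\,ds\le\frac{|x_0-z|^2}{2w}, \tag{9}$$

$$|x(t)-z|\le|x_0-z|. \tag{10}$$

*Proof.* We may assume $z=0$ and $\min\Phi=0$.

*Step 1: regularization.* Fix $t_1>0$ and $0<\varepsilon\le1/(2Lt_1)$. Add the term $-\varepsilon t\nabla\Phi(x(t))$ to the right-hand side of (6). The resulting map is a contraction of $\mathcal C([0,t_1],H)$, of ratio at most $3/4$, for the norm $\sup_te^{-4wLt}|x(t)|$. Its fixed point $x_\varepsilon$ therefore tends to $x$ uniformly as $\varepsilon\to0$. For $\tau\le\ln t_1$ put

$$X(\tau)=x_\varepsilon(e^\tau),\qquad g(\tau)=e^\tau\nabla\Phi(X(\tau)),\qquad Z(\tau)=x_0-w\int_{-\infty}^\tau g .$$

Then $X$ is bounded, $|g(\tau)|\le Ce^\tau$, and

$$X=\nu*Z-\varepsilon g. \tag{11}$$

Take $\theta$ from Lemma 4.1, and write $\Theta f=\theta*f$ and $\Theta^*f=\int f(\cdot+r)\,d\theta(r)$. Fix $T\le\ln t_1$, and let $I=(-\infty,T]$ and $J=(T,+\infty)$.

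For a bounded continuous $f$ on $I$, define functions on $\mathbb R$ by

$$f_0=\mathbf 1_If,\qquad f_{n+1}=\mathbf 1_If+\mathbf 1_J\Theta f_n .$$

Since $q<1$, they converge uniformly to a bounded extension $\bar f$ of $f$, and $(1-\Theta)\bar f=0$ on $J$. In the same way,

$$\tilde g=\sum_{n\ge0}(\mathbf 1_J\Theta^*)^n(\mathbf 1_Ig)\in L^1\cap L^\infty$$

extends $g|_I$, and $(1-\Theta^*)\tilde g=0$ on $J$. We shall estimate from both sides the quantity

$$\mathcal I=\int_I\langle g,(1-\Theta)\bar X\rangle\,d\tau .$$

*Step 2: lower bound by convexity.* Let $\eta=\inf_I\Phi(X)$ and $\Psi=(\Phi-\eta)_+$. On $I$, put $\phi=\Psi(X)=\Phi(X)-\eta$. The function $\Psi$ is convex and $\Psi(0)=0$. By Jensen's inequality and induction, $\Psi(X_n)\le\phi_n$ for all $n$. Hence $\Psi(\bar X)\le\bar\phi$.

Let $\tau\in I$ and $p=\nabla\Phi(X(\tau))$. Then

$$\langle p,X(\tau)\rangle=D_0(X(\tau))+\eta+\phi(\tau),\qquad \langle p,X(\tau)-y\rangle\ge\phi(\tau)-\Psi(y)\quad(y\in H).$$

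Multiply the equality by $1-q$. Take $y=\bar X(\tau-r)$ in the inequality and integrate it against $\theta$. Adding the results, we obtain on $I$

$$\langle\nabla\Phi(X),(1-\Theta)\bar X\rangle\ge(1-q)\big(D_0(X)+\eta\big)+\phi-\Theta\bar\phi .$$

Since $\int e^rd\theta\le1$, each $e^\tau\phi_n$ is integrable, and

$$\int_Ie^\tau\Theta\phi_n+\int_Je^\tau\phi_{n+1}=\int_{\mathbb R}e^\tau\Theta\phi_n\le\int_Ie^\tau\phi+\int_Je^\tau\phi_n .$$

The sequence $(\phi_n)$ is nondecreasing. It follows that $\int_Ie^\tau\Theta\phi_n\le\int_Ie^\tau\phi$, and the same holds for $\bar\phi$ by monotone convergence. Consequently

$$\mathcal I\ge(1-q)\Big(\eta e^T+\int_Ie^\tau D_0(X)\,d\tau\Big). \tag{12}$$

*Step 3: upper bound by the frequency condition.* Let $Y=\mathbf 1_{[0,+\infty)}$ and

$$\tilde X=x_0-w\,\nu*Y*\tilde g-\varepsilon\tilde g .$$

This function is bounded. It equals $X$ on $I$ by (11), since $\nu$ is carried by $[0,+\infty)$. Both $(1-\Theta)\bar X$ and $(1-\Theta^*)\tilde g$ vanish on $J$, so

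$$\mathcal I=\int_{\mathbb R}\langle\tilde g,(1-\Theta)\bar X\rangle=\int_{I}\langle(1-\Theta^*)\tilde g,X\rangle=\int_{\mathbb R}\langle\tilde g,(1-\Theta)\tilde X\rangle .$$

The measures $\nu$ and $\theta$ have finite first moments. Hence $R=(\nu-\theta*\nu)*Y-(1-q)Y$ is integrable, and

$$\hat R(\omega)=\frac{(1-\hat\theta)\hat\nu-(1-q)}{i\omega}.$$

We can write

$$(1-\Theta)\tilde X=(1-q)(x_0-w\,Y*\tilde g)-\big[wR*\tilde g+\varepsilon(1-\Theta)\tilde g\big].$$

The real part of the symbol of the operator in brackets is the left-hand side of (8). By Plancherel's theorem, this operator is nonnegative on $L^2$.

Put $U=\int_{\mathbb R}\tilde g$. Since $\int\langle\tilde g,Y*\tilde g\rangle=|U|^2/2$, we get $\mathcal I\le(1-q)\big(\langle U,x_0\rangle-\frac w2|U|^2\big)$. Together with (12), this gives

$$\eta e^T+\int_Ie^\tau D_0(X)\,d\tau+\frac{|x_0-wU|^2}{2w}\le\frac{|x_0|^2}{2w}. \tag{13}$$

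Taking $T=\ln t_1$ and letting $\varepsilon\to0$ proves (9).

*Step 4: bound on the trajectory.* By duality, $U=\int_IWg$, where $W=\sum_{n\ge0}(\Theta\mathbf 1_J)^n1$. The operator $f\mapsto\Theta(\mathbf 1_Jf)$ preserves the class of nonnegative nondecreasing functions. Moreover, for $n\ge1$,

$$\big((\Theta\mathbf 1_J)^n1\big)(\tau)\le q^{n-1}\,\theta\big((-\infty,\tau-T)\big).$$

So $W$ is bounded, nondecreasing, and tends to $1$ at $-\infty$. Hence $W(\tau)=1+\sigma((-\infty,\tau])$ almost everywhere on $I$, for a finite positive measure $\sigma$ on $I$. Fubini's theorem yields

$$x_0-wU=(1+\sigma(I))\,Z(T)-\int_IZ\,d\sigma .$$

Suppose that $\sup_{\tau\le\ln t_1}|Z(\tau)|>|x_0|$. As $Z(-\infty)=x_0$, the supremum is attained at some $T$. For this $T$ we find $|x_0-wU|\ge|Z(T)|>|x_0|$, contrary to (13).

Thus $|Z|\le|x_0|$, and (11) gives $|X|\le|x_0|+\varepsilon|g|$. Letting $\varepsilon\to0$ proves (10). □

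For the simplest multiplier, the minimum in (9) can be replaced by the current value.

**Proposition 4.2.** *If $(F)$ holds with $M(\omega)=1+i\omega$, then for all $t>0$ and $z\in\operatorname{argmin}\Phi$,*

$$\Phi(x(t))-\min\Phi\le\frac{|x_0-z|^2}{2wt}.$$

*Proof.* Keep the above notation, with $\varepsilon=0$ and $T=\ln t$. From (11) we get $X+X'=Z-w\,\nu_1*g$, where $\nu_1$ is the finite signed measure $d\nu(r)-\nu((r,+\infty))\,dr$ on $[0,+\infty)$. We have

$$\operatorname{Re}\hat\nu_1=\frac1\omega\operatorname{Im}\big((1+i\omega)\hat\nu\big)\ge0 .$$

Plancherel's theorem, applied to $\mathbf 1_Ig$, gives

$$t\,\Phi(x(t))+\int_0^tD_0(x(s))\,ds=\int_I\langle g,X+X'\rangle\le\int_I\langle g,Z\rangle\le\frac{|x_0|^2}{2w}.\qquad\square$$

## 5. The convergence problem for the trajectories

### 5.1. Non-convergence when the frequency condition fails

We use the following extension theorem [2].

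**(E)** *Let $(x_j,p_j,\phi_j)$ be any family in $H\times H\times\mathbb R$. Assume that, for some $L>0$ and all $j,l$,*

$$\phi_j-\phi_l-\langle p_l,x_j-x_l\rangle\ge\frac1{2L}|p_j-p_l|^2 .$$

*Then there is a convex function $\Phi:H\to\mathbb R$ with Lipschitz gradient such that $\Phi(x_j)=\phi_j$ and $\nabla\Phi(x_j)=p_j$ for all $j$.*

The failure of $(F)$ provides the profile from which the trajectory will be built.

**Lemma 5.1.** *Assume that $w<+\infty$ and that $(F)$ fails. There exist $d\ge1$, $\zeta\in\mathcal C_c^\infty(\mathbb R,\mathbb R^d)$ and $\gamma>0$ with the following property. If $\xi=\nu*\zeta$ and $K(r)=-\int\langle\zeta'(v),\xi(v-r)\rangle\,dv$, then*

$$B(r):=K(0)-K(r)+K'(0)(e^r-1)\ge\gamma\rho(r)\qquad\text{for all }r\in\mathbb R. \tag{14}$$

*Proof.* For any $\zeta$, the function $K$ is smooth and vanishes at $\pm\infty$. Hence $B/\rho$ extends continuously to $[-\infty,+\infty]$. Its values at $-\infty$, $0$ and $+\infty$ are respectively

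$$K(0)-K'(0),\qquad \tfrac12\big(K'(0)-K''(0)\big),\qquad K'(0).$$

As $d$ and $\zeta$ vary, these functions form a convex cone in $\mathcal C([-\infty,+\infty])$, since they add up when two profiles are placed in orthogonal coordinates.

Suppose that the cone contains no strictly positive function. By the Hahn–Banach theorem, there is a probability measure $P$ on $[-\infty,+\infty]$ such that $\int(B/\rho)\,dP\le0$ for every $\zeta$. Define $\mathcal L$ by (7), with

$$a_0=P(\{-\infty\}),\qquad b_0=P(\{+\infty\}),\qquad c=\tfrac12P(\{0\}),\qquad d\Pi=\frac{dP}{\rho}\ \text{ on }\mathbb R\setminus\{0\}.$$

For scalar $\zeta$, Plancherel's theorem gives

$$0\le-\int\frac B\rho\,dP=\int\zeta'\,\mathcal L\xi\,dv=\frac1{2\pi}\int\omega\operatorname{Im}(N\hat\nu)\,|\hat\zeta|^2\,d\omega .$$

The function $\omega\operatorname{Im}(N\hat\nu)$ is even, continuous and of polynomial growth. Take $\zeta(v)=n^{-1/2}\chi(v/n)\cos\omega_0v$, with $\chi\in\mathcal C_c^\infty$ nonzero, and let $n\to\infty$. We obtain $\operatorname{Im}(N\hat\nu)(\omega_0)\ge0$ for every $\omega_0>0$. By Lemma 3.1, condition $(F)$ holds, which is a contradiction. □

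**Theorem 5.1.** *Assume that $(F)$ fails.*

*(a) If $w=+\infty$, there is an admissible potential on $\mathbb R$ with an unbounded trajectory.*

*(b) If $w<+\infty$ and $\dim H=\infty$, there are an admissible potential on $H$, a trajectory $x$ and constants $\varepsilon,\gamma_0>0$ such that, for all $t\ge0$,*

$$|x(t)|\ge\gamma_0(1+t)^{\varepsilon},\qquad\Phi(x(t))-\min\Phi\ge\gamma_0(1+t)^{2\varepsilon-1}.$$

*(c) If $w<+\infty$ and $\dim H=\infty$, there is a coercive admissible potential on $H$ with a bounded trajectory which has no weak limit.*

*Proof.* (a) Take $\Phi(y)=\frac12(y_+)^2$ and $x_0=1$. Then $\Phi'(x(s))\ge0$ for all $s$, and $\Phi'(x(s))\ge\frac12$ on some interval $[0,\delta]$. Hence $\dot x(t)\le-\frac12\mu(\{u: ut\le\delta\})$. The integral of the right-hand side over $[0,+\infty)$ is $-\delta w/2=-\infty$.

We prove (b) and (c) together, by constructing the trajectory first and the potential afterwards.

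*Step 1: tilting the profile.* Take $\zeta$ from Lemma 5.1. After a translation, its support lies in an interval $[0,\ell]$. For $0\le\varepsilon<1/4$, put $\kappa=1-2\varepsilon$ and

$$K_\varepsilon(r)=-\int e^{-2\varepsilon v}\langle\zeta'(v),\xi(v-r)\rangle\,dv,\qquad B_\varepsilon(r)=K_\varepsilon(0)-K_\varepsilon(r)+K_\varepsilon'(0)\,\frac{e^{\kappa r}-1}\kappa .$$

As $\varepsilon\to0$, $K_\varepsilon$ tends to $K$ uniformly on $\mathbb R$, together with two derivatives. Since $B_\varepsilon(0)=B_\varepsilon'(0)=0$, the quotient $(B_\varepsilon-B)/\min(1,r^2)$ tends to $0$ uniformly on every half-line $(-\infty,r_0]$.

Also, (14) gives $K'(0)\ge\gamma$. So $B_\varepsilon(r)\ge\frac\gamma2e^{\kappa r}-C$ for $r\ge0$, with $C$ independent of small $\varepsilon$. Therefore, for all small enough $\varepsilon\ge0$,

$$B_\varepsilon(r)\ge\frac\gamma4\min(1,r^2)\max(1,e^{\kappa r})\qquad\text{for all }r\in\mathbb R. \tag{15}$$

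Fix such an $\varepsilon$, positive for (b) and zero for (c). Below, $C$ and $\gamma'$ denote positive constants which may change from line to line.

*Step 2: data attached to a curve.* To a smooth curve $Z$ from $[0,+\infty)$ into a Hilbert space, we associate

$$x(t)=\int Z(te^{-r})\,d\nu(r),\qquad p(t)=-\dot Z(t),\qquad\phi(t)=-\int_t^\infty\langle p,\dot x\rangle .$$

The last integral will converge for each curve used below. The definition of $\nu$ gives

$$\dot x(t)=-\frac1w\int p(ut)\,d\mu(u). \tag{16}$$

We add one more index by setting $(x,p,\phi)(\infty)=(0,0,0)$. For $s,t\in[0,\infty]$ let

$$Q(s,t)=\phi(s)-\phi(t)-\langle p(t),x(s)-x(t)\rangle .$$

For finite $s,t$ we have

$$Q(s,t)=\int_t^s\langle p(v)-p(t),\dot x(v)\rangle\,dv. \tag{17}$$

We shall compare $Q$ with

$$\Delta(s,t)=(1+s\wedge t)^{-\kappa}\min\Big(1,\ \ln^2\frac{1+s}{1+t}\Big),\qquad\Delta(\infty,\infty)=0 .$$

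Let $t_*=e^\ell$. Where $s\wedge t\ge t_*$, $\Delta$ is comparable to $(s\wedge t)^{-\kappa}\min(1,\ln^2(t/s))$. Where $s\wedge t\le t_*$, it is comparable to $\min(1,|s-t|^2)$.

*Step 3: three curves.* The first curve takes its values in $L^2((0,+\infty),\mathbb R^d)$ and vanishes for $t\le1$:

$$Z_1(t)(y)=e^{\varepsilon y}\zeta(\ln t-y),\qquad\text{so that}\qquad x_1(t)(y)=e^{\varepsilon y}\xi(\ln t-y).$$

For finite $s,t\ge t_*$, the substitution $v=\ln t-y$ gives

$$\langle p_1(t),x_1(s)\rangle=t^{-\kappa}K_\varepsilon\big(\ln(t/s)\big).$$

It follows that $\phi_1(t)=t^{-\kappa}K'_\varepsilon(0)/\kappa$ and $Q_1(s,t)=t^{-\kappa}B_\varepsilon(\ln(t/s))$. The values of $Q_1$ for $s=\infty$ or $t=\infty$ are the limits of this expression, because $K_\varepsilon$ vanishes at $\pm\infty$. By (15),

$$Q_1\ge\gamma'\Delta\qquad\text{where }s\wedge t\ge t_* .$$

The quantities $\phi_1(t)$ and $\langle p_1(t),x_1(s)\rangle$ are bounded for all $s,t$, since $\xi$ is bounded. So $Q_1$ is bounded. By (17), it is $O(|s-t|^2)$ on $[0,t_*+1]^2$. Hence $Q_1\ge-C\Delta$ where $s\wedge t\le t_*$.

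The second curve, $Z_2(t)=e^{-t}\in\mathbb R$, corrects this initial defect. Here $p_2(t)=e^{-t}$ and $x_2(t)\to0$, so (17) holds on all of $[0,\infty]^2$. By (16), $\dot x_2(t)\le-e^{-t}/w$. Therefore

$$Q_2(s,t)\ge\frac1{2w}(e^{-s}-e^{-t})^2 .$$

In particular $Q_2\ge0$ everywhere, and $Q_2\ge\gamma'\Delta$ where $s\wedge t\le t_*$.

The third curve is $Z_3(t)=\sin(\omega_0\ln(1+t))\in\mathbb R$, where $\omega_0>0$ is chosen with $\hat\nu(\omega_0)\ne0$. By dominated convergence,

$$x_3(t)=\operatorname{Im}\big(t^{i\omega_0}\hat\nu(\omega_0)\big)+o(1),$$

so $x_3$ has no limit. Using $u/(1+ut)\le1/(1+t)$ for $u\le1$, we find

$$|x_3|\le1,\qquad|p_3|+|\dot x_3|+|\phi_3|\le\frac C{1+t},\qquad|\dot p_3|\le\frac C{(1+t)^2}.$$

These bounds, the definition of $Q$ and (17) give $|Q_3|\le C\Delta$ everywhere.

*Step 4: the potential.* Take $Z=(Z_1,AZ_2,A^{-1}Z_3)$ in $H_0=L^2((0,+\infty),\mathbb R^d)\times\mathbb R^2$. For $A$ large,

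$$Q=Q_1+A^2Q_2+A^{-2}Q_3\ge\gamma'\Delta\qquad\text{on }[0,\infty]^2 .$$

On the other hand, $|p(t)|+(1+t)|\dot p(t)|\le C(1+t)^{\varepsilon-1}$. This implies $|p(s)-p(t)|^2\le C\Delta(s,t)$.

Thus (E) applies to the family indexed by $[0,\infty]$. The resulting function satisfies $\Phi(0)=0$ and $\nabla\Phi(0)=0$, so it is admissible with minimum $0$. By (16), $x$ solves $(S_\mu)$ for the potential $\Phi/w$. Moreover,

$$|p(t)|\,|x(t)|\ge\Phi(x(t))=Q(t,\infty)\ge\gamma'(1+t)^{2\varepsilon-1}.$$

For $\varepsilon>0$, this proves (b) in $H_0$.

For $\varepsilon=0$, the curves $Z$ and $x$ are bounded, and the last coordinate of $x$ does not converge. Add to $\Phi$ the squared distance to a ball which is centred at $0$ and contains the trajectory. The potential becomes coercive and $x$ remains a solution. This proves (c) in $H_0$.

Finally, any infinite-dimensional $H$ is isometric to a product $H_0\times H_1$. It suffices to add to $\Phi$ the squared norm of the second component. □

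### 5.2. The convergence criterion

**Theorem 5.2.** *Let $\mu$ be a Borel probability measure on $[0,1]$. In the following assertions, "every trajectory" refers to all Hilbert spaces, all admissible potentials and all initial points. These three assertions are equivalent:*

*(i) Condition $(F)$ holds.*

*(ii) Every trajectory of $(S_\mu)$ converges weakly to a minimum point, and $\Phi(x(t))\to\min\Phi$.*

*(iii) Every trajectory of $(S_\mu)$ is bounded.*

*If $w<+\infty$, they are also equivalent to each of the following:*

*(iv) Every trajectory satisfies $\min_{s\le t}\Phi(x(s))-\min\Phi=O(1/t)$.*

*(v) Every trajectory associated with a coercive potential converges weakly.*

*Proof.* Proposition 4.1 shows that (i) implies (iv). Assertion (ii) implies (v), and it implies (iii) by the uniform boundedness principle. By Theorem 5.1, (iii) implies (i), and so do (iv) and (v) when $w<+\infty$. It remains to prove that (i) implies (ii).

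By (10), $x$ is bounded. Then $\dot x$ is bounded, so $\nabla\Phi(x(\cdot))$ is Lipschitz continuous. It is also square integrable, by (9) and the classical inequality $D_z\ge|\nabla\Phi|^2/(2L)$. Hence $\nabla\Phi(x(t))\to0$, and convexity gives $\Phi(x(t))\to\min\Phi$. Every weak cluster point of $x$ is therefore a minimum point.

Let $z,z'$ be two weak cluster points. As in [8], we subtract the quantities attached to them:

$$\langle\nabla\Phi(x(s)),z'-z\rangle=D_z(x(s))-D_{z'}(x(s)).$$

By (9), this function is integrable on $[0,+\infty)$. Formula (6) and dominated convergence show that $\langle x(t),z'-z\rangle$ has a limit. That limit equals both $\langle z,z'-z\rangle$ and $\langle z',z'-z\rangle$. Hence $z=z'$. □

### 5.3. Explicit thresholds

For a large class of memories, the necessary condition $m\le1$ is also sufficient.

**Theorem 5.3.** *Let $d\mu=\lambda\,d\delta_1+h(u)\,du$ be a probability measure. Assume that $\lambda\ge0$, that $h>0$ on $(0,1)$, and that $r\mapsto\ln h(e^{-r})$ is convex on $(0,+\infty)$. Then assertions (i)–(iii) of Theorem 5.2 hold if and only if*

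$$\int\frac{1+\ln u}{u}\,d\mu(u)\ge0. \tag{18}$$

*In that case, $\Phi(x(t))-\min\Phi\le|x_0-z|^2/(2wt)$ for all $t>0$ and $z\in\operatorname{argmin}\Phi$.*

*Proof.* The integral in (18) equals $w(1-m)$ if $w<+\infty$, and $-\infty$ otherwise. So (18) is necessary, by Corollary 3.1.

Conversely, assume that $w<+\infty$ and $m\le1$. On $(0,+\infty)$, the measure $\nu$ has the log-convex density $h(e^{-r})/w$. For $\delta>0$, let $u_n=\nu([n\delta,(n+1)\delta))$. The Cauchy–Schwarz inequality gives $u_n^2\le u_{n-1}u_{n+1}$; the atom only increases $u_0$.

Kaluza's theorem [9] states that, for a positive sequence with this property, the reciprocal of $\mathcal U(y)=\sum u_ny^n$ has the form $V(y)=v_0-\sum_{n\ge1}v_ny^n$ with all $v_n\ge0$. Summing the relations $v_0u_n=\sum_{j=1}^nv_ju_{n-j}$ gives $\sum_{n\ge1}v_n=v_0-1$. So $\mathcal UV=1$ on the closed unit disc, and

$$V(y)=1+\sum_{n\ge1}v_n(1-y^n),\qquad\sum nv_n=\sum nu_n\le\frac m\delta .$$

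At $y=e^{-i\omega\delta}$ with $\omega>0$, we thus have $\operatorname{Re}V\ge1$ and $\operatorname{Im}V\le m\omega\le\omega$. Therefore

$$\operatorname{Im}\big((1+i\omega)\,\mathcal U\big)=|\mathcal U|^2\,(\omega\operatorname{Re}V-\operatorname{Im}V)\ge0 .$$

As $\delta\to0$, $\mathcal U(e^{-i\omega\delta})\to\hat\nu(\omega)$. Hence $(F)$ holds with $M=1+i\omega$, and Proposition 4.2 applies. □

In the examples, "convergence" means assertion (ii) of Theorem 5.2.

**Example 5.1 (Hessian-driven damping).** Let $d\mu=\lambda\,d\delta_1+(1-\lambda)(a+1)u^a\,du$, with $0\le\lambda<1$ and $a>0$. For $\Phi$ of class $\mathcal C^2$, the trajectories solve

$$t\ddot x+(a+1)\dot x+\lambda t\,\nabla^2\Phi(x)\dot x+(a+1)\nabla\Phi(x)=0 .$$

The integral in (18) equals $(a^2+\lambda-1)/a^2$. Convergence holds if and only if $a^2+\lambda\ge1$. For $\lambda=0$, we recover the threshold $\mathsf r=3$ of equation (1).

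**Example 5.2 (fractional means).** Let $\mu$ have density proportional to $u^a(1-u)^{\beta-1}$, with $a,\beta>0$. Convergence holds if and only if

$$\beta\le1\qquad\text{and}\qquad\frac{\Gamma'}\Gamma(a+\beta)-\frac{\Gamma'}\Gamma(a)\le1 .$$

For $\beta\le1$ this is Theorem 5.3, since the displayed difference is $m$. For $\beta>1$, note that $\hat\nu(\omega)$ is a positive multiple of $\Gamma(a+i\omega)/\Gamma(a+\beta+i\omega)$, which never vanishes. By Stirling's formula, its continuous argument goes from $0$ to $-\beta\pi/2$. It therefore takes the value $-\pi/2$, and Corollary 3.1 excludes $(F)$.

**Example 5.3 (sliding windows).** Let $\mu$ be uniform on $[e^{-\ell},1]$, with $\ell>0$. Then $\nu$ is uniform on $[0,\ell]$, and $\hat\nu(\pi/\ell)=-2i/\pi$. By Corollary 3.1, convergence fails for every $\ell>0$, although $m=\ell/2$ can be arbitrarily small.

**Example 5.4 (a proportional delay).** This example shows that $\mathcal M$ cannot be reduced to multipliers which only involve the past. Let $0<\ell\le1/2$ and $\eta=8\ell^4$. Let $\mu$ be proportional to $(1+\eta)\delta_1+e^{-\ell}\delta_{e^{-\ell}}$. With $y=\omega\ell$, the transform $\hat\nu$ is a positive multiple of $1+\eta+e^{-iy}$.

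Take $b=1/2$, $c=0$ and $\Pi=\lambda\delta_{-2\ell}$ with $\lambda=1/(4\ell^2)$. Then (4) holds, and $\operatorname{Im}M=\frac y{2\ell}+\lambda(2y-\sin2y)$. A direct computation gives

$$\operatorname{Im}\big[M(1+\eta+e^{-iy})\big]=(1+\cos y)\Big(\frac y{2\ell}+2\lambda(y-\sin y)\Big)+\eta\operatorname{Im}M-\sin y .$$

For $0<y\le\pi/2$, this is at least $y-\sin y\ge0$. For $y\ge\pi/2$, it is at least

$$\lambda(1+\eta+\cos y)-\sin y\ge\lambda(1+\eta)-\sqrt{\lambda^2+1}\ge0 .$$

So convergence holds.

Now let $M\in\mathcal M$ be any multiplier whose measure $\Pi$ is carried by $(0,+\infty)$. Then $\operatorname{Im}M\le\omega$ and $\operatorname{Re}M\ge1$. At $y=\pi-\ell^2$, we get $\operatorname{Im}[M(1+\eta+e^{-iy})]\le9\pi\ell^3-\sin(\ell^2)$, which is negative for small $\ell$. For such $\ell$, no multiplier of this kind, and in particular none of Popov's type, detects the convergence.

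**Remark 5.1.** Two questions are not settled here. First, the counterexamples of Theorem 5.1 (b) and (c) are infinite-dimensional. For power weights, planar ones exist [14, 15], but we do not know the exact criterion for a general $\mu$ in a fixed finite dimension. Second, we do not know whether $(F)$ alone gives the rate $O(1/t)$ for the current value $\Phi(x(t))$.
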